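# Logic Programs, Entropy and Optimal Lipschitz Encodings on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

To represent a first-order logic program by a connectionist network, one encodes interpretations as real numbers and approximates the encoded semantic operator. The Lipschitz constant of that operator bounds the size of the network and the growth of errors under iteration. We ask how small a choice of encoding can make this constant. Let the operator be continuous in the atomic topology and have topological entropy $h$. We show that the infimum over all continuous injective encodings in the real line is exactly $e^h$ if $h\ge\log 2$, and is at most $2$ otherwise. A definite program with three clauses shows that the number $2$ cannot be lowered. In particular, a Lipschitz encoding exists if and only if the entropy is finite. For computable operators, every constant above $\max\{2,e^h\}$ is achieved by a computable encoding. The entropy bounds hold for every continuous self-map of a Cantor space.

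**Keywords** Logic Programming, Connectionist Networks, Lipschitz Constants, Topological Entropy.

## 1 Introduction

A logic program and a recurrent network both compute by applying one map repeatedly. For the program, this is a semantic operator $T$ acting on interpretations. For the network, it is the input-output function of a feedforward kernel acting on real numbers. The approach to neural-symbolic integration developed in [HKS99, HHS04] connects the two by an encoding $\iota$ of interpretations as reals, and asks the kernel to approximate $f=\iota T\iota^{-1}$.

Continuity of $T$ guarantees that approximating networks exist, but quantitative statements need more. If $f$ has Lipschitz constant $L>1$, then $O(L/\varepsilon)$ hidden units give accuracy $\varepsilon$, and the error after $n$ iterations is $O(\varepsilon L^n)$. Hitzler, Hölldobler and Seda therefore ask for good bounds on this constant, which they regard as a key to constructing networks [HHS04, Section 5].

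The constant depends heavily on the encoding. The usual encodings assign one digit to each ground atom, and we shall see that all of them can fail to be Lipschitz for a program which another encoding turns into a contraction. The quantity which belongs to the operator itself is

$$\Lambda(T)=\inf\{L \mid \iota T\iota^{-1}\text{ is $L$-Lipschitz for some continuous injection $\iota$ into }\mathbb R\},$$

where $\inf\emptyset=\infty$. Our main result relates it to the topological entropy $h(T)$.

**1.1 Theorem** Let $T$ be a continuous self-map of a non-empty, compact, metrizable, totally disconnected space. Then

$$e^{h(T)}\le\max\{1,\Lambda(T)\}\qquad\text{and}\qquad \Lambda(T)\le\max\{2,e^{h(T)}\}.$$

Thus $\Lambda(T)=e^{h(T)}$ whenever $h(T)\ge\log 2$, and $\Lambda(T)$ is finite if and only if $h(T)$ is finite.

The first inequality is classical, and the second is our contribution. It assumes neither injectivity nor expansiveness, and it places no condition on periodic points. This generality is needed for programs, whose operators may discard infinitely much information in one step and may have uncountably many fixed points. The encodings we construct, and their images, depend on $T$.

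The paper is organized as follows. Section 2 fixes notation. Section 3 reviews earlier work, proves the lower bounds, shows that the constant $2$ is needed, and characterizes the contractive case. Section 4 constructs the encodings. Section 5 makes the construction effective and applies it to networks, and Section 6 lists the questions which remain.

## 2 Basic Notions

> *We recall what is needed about semantic operators and entropy. Fuller accounts are in [HHS04] and [Wal82].*

### 2.1 Programs and Operators

Let $P$ be a normal logic program with Herbrand base $B_P$, and let $\mathcal T$ be a finite set of truth values. The space $I_P=\mathcal T^{B_P}$ of interpretations carries the product topology, also called the atomic topology.

In two-valued logic, the *single-step operator* $T_P$ makes an atom true in $T_P(I)$ exactly when some ground clause with that head has its body true in $I$. More generally, an operator is *local* if its value at each atom depends only on the body atoms of the ground clauses with that head. If every variable in the body of a clause also occurs in its head, then all local operators for $P$ are continuous [HHS04, Proposition 4.6].

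From now on, $X$ is a non-empty, compact, metrizable, totally disconnected space, such as $I_P$, and $T:X\to X$ is continuous. The space $X$ has countably many clopen subsets, and they separate points.

### 2.2 Entropy

Given a finite clopen partition of $X$, the *itinerary* of $x$ is the sequence of parts containing $x,Tx,T^2x,\dots$. Let $N_n$ be the number of itineraries of length $n$. The *topological entropy* $h(T)$ is the supremum of $\lim_n\frac1n\log N_n$ over all such partitions. On $I_P$, it measures how fast the number of possible histories of a finite set of atoms can grow. Entropy does not increase on passing to a factor, and it equals the supremum of the entropies $h_\mu$ of the ergodic invariant probability measures.

A *subshift* is a closed, shift-invariant set of one-sided sequences over a finite alphabet. We need the following standard facts [Wal82, Chapters 8 and 9]. The second is a case of the variational principle for pressure.

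**2.1 Theorem** Let $Y$ be a subshift.

(a) The map $\mu\mapsto h_\mu$ is affine and upper semicontinuous on the weakly compact set of invariant probability measures.

(b) Let $W$ consist of the sequences in $Y$ beginning with a letter from a given set, and let $w(u)$ count the occurrences of such letters in a word $u$. Put $Z_n=\sum 3^{w(u)}$, summed over the words of length $n$ occurring in $Y$. Then
$$\lim_n\tfrac1n\log Z_n=\sup_\mu\,\bigl(h_\mu+\mu(W)\log3\bigr).$$

### 2.3 Encodings

An *encoding* is a continuous injection $\iota:X\to\mathbb R$. It is an *$L$-encoding* for $T$ if

$$|\iota(Tx)-\iota(Ty)|\le L\,|\iota(x)-\iota(y)|\qquad\text{for all }x,y\in X. \tag{1}$$

In that case $\iota T\iota^{-1}$ extends to an $L$-Lipschitz map of $\mathbb R$, affine on the bounded gaps of $\iota(X)$ and constant on the two unbounded ones. We write $\|\cdot\|$ for the supremum norm.

## 3 Lower Bounds and Contractions

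> *We identify two obstructions to small Lipschitz constants. One comes from entropy and the other from the order of the real line. We then determine when the constant can be less than $1$.*

### 3.1 Previous Work

Hölldobler, Kalinke and Störr obtained contractive encodings for acyclic programs with injective level mappings [HKS99]. Bader and Hitzler used Lipschitz continuity as a hypothesis for representing programs by iterated function systems [BH04]. Encodings in several real coordinates are used in [BHH08].

The error estimate in [HHS04, Theorem 4.19] is stated for all continuous local consequence operators. Its proof infers Lipschitz continuity from continuity on a compact interval, which is not valid. Example 3.2 shows that a change of encoding cannot always supply the missing hypothesis, and Theorem 1.1 says exactly when it can.

In dynamics, the closest work is that of Bobok and Roth [BR16], who minimize the Lipschitz constant over the conjugacy class of an interval map. The infimum is $e^h$ for piecewise monotone maps of positive entropy, but it can be larger in general. There the order of the points is given, whereas here we have to construct it.

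Roth and Roth [RR18] relate entropy, dimension and Lipschitz constants for suitably chosen abstract metrics, in the cases of toral and expansive maps. Boroński, Kupka and Oprocha [BKO19] embed every minimal Cantor system in the line with vanishing derivative, a pointwise property which gives no Lipschitz bound. Krieger's theorem [Kri82] embeds subshifts into mixing shifts of finite type, under conditions on entropy and periodic points.

### 3.2 The Entropy Bound

We include the usual proof of the classical bound, in any dimension.

**3.1 Proposition** If a continuous injection $\iota:X\to\mathbb R^d$ satisfies (1) with $L\ge1$, then $h(T)\le d\log L$.

**Proof:** The images of the parts of a clopen partition are at mutual distance at least some $r>0$. Points whose images are closer than $rL^{-n}$ therefore share their itinerary of length $n$. The bounded set $\iota(X)$ is covered by $O(L^{dn})$ sets of diameter less than $rL^{-n}$. ■

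**3.2 Example** Consider the program $p(X,Y)\leftarrow p(s(X),Y)$, with constant $0$. The $k$ atoms $p(0,s^j(0))$, $j<k$, have $2^{kn}$ histories of length $n$. So $T_P$ is continuous and has infinite entropy. It has no Lipschitz encoding in any finite dimension.

### 3.3 The Constant 2 is Needed

The second half of the next proof adapts the familiar horseshoe argument of interval dynamics; see [BC92].

**3.3 Proposition** Let $P$ be the following program, with constant $0$:
$$\begin{aligned}p(X)&\leftarrow p(X)\wedge p(s(X)),\\ p(X)&\leftarrow p(X)\wedge p(s(s(X))),\\ p(X)&\leftarrow p(s(X))\wedge p(s(s(X))).\end{aligned}$$
Then $e^{h(T_P)}=(1+\sqrt5)/2$, but $T_P$ has no $L$-encoding with $L<2$.

**Proof:** Identify $I_P$ with $\{0,1\}^{\mathbb N}$ and write $T=T_P$. Then $(Tx)_i$ is the majority of $x_i,x_{i+1},x_{i+2}$. Put $S(x)=\{i\mid x_i\ne x_{i+1}\ne x_{i+2}\}$. Passing from $x$ to $Tx$ changes the differences $d_i=x_i+x_{i+1}$ into $d_{i+1}(1+d_i+d_{i+2})$, modulo $2$. Hence $i\in S(Tx)$ implies $i,i+1,i+2\in S(x)$.

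If $x$ is recurrent, it follows that $S(Tx)=S(x)$ and that this set is closed under successor. So either $x$ is one of the countably many eventually alternating sequences, or $x$ belongs to the subshift which forbids $010$ and $101$. On this subshift $T$ is the shift, and its entropy is $\log((1+\sqrt5)/2)$. Invariant measures are carried by the recurrent points, so the first assertion follows.

Now suppose that $\iota$ is an $L$-encoding with $L<2$, and let $F:\mathbb R\to\mathbb R$ be an $L$-Lipschitz extension of the encoded operator. Let $z$ be a fixed point of $F$. Any component of $\{F>z\}$ of the form $(z,w)$ is mapped into itself. This is clear if $w=\infty$. Otherwise $F(z)=F(w)=z$, so $F\le z+L(w-z)/2<w$ on the component. Likewise, any component of $\{F<z\}$ of the form $(w,z)$ is mapped into itself.

After a reflection we may assume that the fixed points $a=\iota(0^\infty)$ and $b=\iota(1^\infty)$ satisfy $a<b$. The points $\iota(0^n1^\infty)$ tend to $a$, and each is eventually mapped to $b$. The points $\iota(1^n0^\infty)$ tend to $b$, and each is eventually mapped to $a$. Thus an open interval which is mapped into itself contains both of $a,b$ or neither.

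If $F>a$ on $(a,b]$, then the component $(a,w)$ of $\{F>a\}$ contradicts this. Otherwise $F(v)\le a$ for some $v\in(a,b)$. Let $z\le b$ be the least fixed point above $v$. Since $F(\xi)<\xi$ on $[v,z)$, the point $v$ lies in a component $(w,z)$ of $\{F<z\}$. This interval contains $F(v)$ and hence $a$, but it does not contain $b$. Again we have a contradiction. ■

### 3.4 Contractions

The following is an elementary real-line counterpart of Janos's converse of the contraction mapping theorem [Jan67].

**3.4 Proposition** The following are equivalent: (i) $\Lambda(T)<1$; (ii) $\bigcap_nT^n(X)$ is a single point; (iii) $\Lambda(T)=0$.

**Proof:** Only the implication from (ii) to (iii) needs an argument. For each clopen $C$, compactness gives an $n\geq1$ such that $T^{-n}C$ is $\emptyset$ or $X$. List the sets $T^{-(n-1)}C,\dots,T^{-1}C,C$ for each $C$ in turn. In the resulting list $C_1,C_2,\dots$, each $T^{-1}C_j$ is $\emptyset$, $X$ or an earlier entry.

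For $b>3$, put $\iota=\sum_jb^{-j}\mathbf 1_{C_j}$. If $C_j$ is the first entry separating $x$ from $y$, then $|\iota(x)-\iota(y)|\ge b^{-j}(b-2)/(b-1)$. None of $C_1,\dots,C_j$ separates $Tx$ from $Ty$, so $|\iota(Tx)-\iota(Ty)|\le b^{-j}/(b-1)$. Hence $\Lambda(T)\le1/(b-2)$. ■

By [HHS04, Proposition 4.22], condition (ii) holds for every continuous local consequence operator of an acyclic program, whether or not its level mapping is injective.

**3.5 Example** For the program $p(X)\leftarrow q\wedge p(g_1(X))\wedge p(g_2(X))$, with one constant, $T_P^2$ is constant. So $\Lambda(T_P)=0$.

Suppose that a digit encoding $\iota(I)=\sum_{A\in I}2\cdot3^{-l(A)}$, with $l:B_P\to\mathbb N$ injective, satisfied (1). Changing a single body atom would give $l(p(g_i(t)))\le l(p(t))+\log_3L$ for all ground terms $t$. Then $2^n$ distinct atoms would have level $O(n)$, which is impossible.

## 4 Construction of Encodings

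> *We prove the second inequality of Theorem 1.1. Starting from a constant map, we separate one clopen set at a time from its complement, using arbitrarily small perturbations.*

Throughout this section, $h=h(T)$ is finite, and we fix numbers

$$\max\{2,e^h\}<\kappa<L.$$

To record one more bit on a set $W$, we replace a monotone branch of the encoded operator by a zigzag with three branches. This costs a factor $3$ for each visit to $W$, which is affordable if visits are rare. The costs of successive steps do not accumulate, because each step takes place at a much finer scale and starts again from the true entropy. Fixed points need a different construction, and this is where $\kappa>2$ is used in full.

### 4.1 Admissible Maps

**4.1 Definition** A continuous map $\iota:X\to\mathbb R$, with image $K$, is *admissible* if the following hold.

(A1) Inequality (1) holds with some constant $L'<L$ in place of $L$. Thus $f(\iota(x))=\iota(Tx)$ defines a map $f:K\to K$.

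(A2) There are a *slope* $\lambda\in(\kappa,L)$, a function $\sigma:K\to\{1,-1\}$ and an $r>0$ such that all $\xi,\eta\in K$ with $|\xi-\eta|<r$ satisfy
$$\sigma(\xi)=\sigma(\eta),\qquad f(\xi)-f(\eta)=\sigma(\xi)\lambda(\xi-\eta).$$

(A3) Every fixed point $z$ of $f$ has $\sigma(z)=1$, and $K$ accumulates at $z$ from at most one side.

Admissible maps need not be injective. Constant maps are admissible.

Let $\iota$ be admissible. Then $K$ contains no interval, since a longest one would be mapped onto a longer one. So $K$ can be partitioned into finitely many clopen *cells* of diameter less than $r$ with disjoint convex hulls. Any given clopen subset of $K$ can be made a union of cells. The cells are ordered from left to right, and $\sigma$ is constant on each. By (A2), itineraries with respect to the cells have two properties.

(I1) Points whose itineraries share the first $n$ letters are within $r\lambda^{1-n}$ of each other.

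(I2) If the itineraries $u$ of $\xi$ and $u'$ of $\eta$ first differ at index $n$, with $u_n<u_n'$, then $\eta-\xi$ has the sign $\sigma(u_0)\cdots\sigma(u_{n-1})$.

In particular, $(K,f)$ is conjugate to a subshift. It has finitely many points of each period, and its entropy is at most $h$.

**4.2 Lemma** Let $\iota$ be admissible and let $\iota':X\to\mathbb R$ be continuous.

(a) Let $\rho>0$. If $\|\iota'-\iota\|$ is small enough, then $\iota'$ satisfies (1), with one constant less than $L$, on all pairs with $|\iota(x)-\iota(y)|\ge\rho$.

(b) Suppose that $\iota'$ is admissible, with image $K'$ and induced map $f'$, and that $\|\iota'-\iota\|<r/2$. Then there is a continuous surjection $\pi:K'\to K$ with $\pi\iota'=\iota$ and $\pi f'=f\pi$.

**Proof:** (a) If $\|\iota'-\iota\|\le\varepsilon<\rho/2$, then $(L'\rho+2\varepsilon)/(\rho-2\varepsilon)$ serves as the constant. It is less than $L$ for small $\varepsilon$.

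(b) If $\iota'(x)=\iota'(y)$, then $\iota'(T^nx)=\iota'(T^ny)$ for all $n$. Hence $|\iota(T^nx)-\iota(T^ny)|<r$ for all $n$, and (A2) forces $\iota(x)=\iota(y)$. So $\pi$ is well defined, and it is continuous by compactness. ■

All our perturbations will be small enough for (b) to apply. We then say that $\xi'\in K'$ *lies over* $\pi(\xi')$.

Fix a clopen set $C\subseteq X$. A point of $K$ is *ambiguous* if it belongs to the compact set $\iota(C)\cap\iota(X\setminus C)$. A point lying over an unambiguous point is unambiguous. Our aim is to remove all ambiguous points in finitely many steps.

### 4.2 Light Sets

**4.3 Definition** A clopen set $W\subseteq K$ is *light* if it contains no fixed point of $f$ and
$$h_\mu+\mu(W)\log3\le\log\kappa$$
for every $f$-invariant probability measure $\mu$.

The next proof assigns lengths to words by summing over their continuations. This device is related to Parry's construction of maps of constant slope [Par66].

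**4.4 Lemma** Let $\iota$ be admissible and let $W$ be light. Arbitrarily close to $\iota$ there is an admissible $\iota'$ with the following properties. No point lying over $W$ is ambiguous, and exactly one point lies over each point whose forward orbit misses $W$.

**Proof:** Choose cells such that $W$ is a union of cells, and choose $\nu\in(\kappa,\lambda)$. By Theorem 2.1(b), $Z_k<\nu^k$ for some $k\ge1$. Let $\mathcal L$ be the set of words all of whose subwords of length at most $k$ occur in itineraries. Cutting words into blocks of length $k$ shows that

$$B=\sum_{u\in\mathcal L}2\,\nu^{-|u|}3^{w(u)}<\infty. \tag{2}$$

Let $N>k$ be an integer, to be chosen later.

*Step 1: an auxiliary map.* A *decorated word* of length $n$ is a word $u_0\cdots u_{n-1}\in\mathcal L$ together with digits $d_t$ for $0\le t\le n-N$. Here $d_t\in\{0,1,2\}$ if $u_t\subseteq W$, and $d_t=0$ otherwise.

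Decorated words form a tree. A child of a word of length $n$ adds a letter $u_n$ and, if $n+1\ge N$, the digit $d_{n+1-N}$. We order the children first by their new letter and then by their new digit. We reverse this order if $\sigma(u_0)\cdots\sigma(u_{n-1})=-1$.

Give each decorated word $e$ a closed interval $J(e)$ of length $\sum_{e'}2\nu^{-|e'|}$, where $e'$ ranges over $e$ and its descendants. The interval of the empty word starts at $0$. The interval $J(e)$ consists of a left margin of length $\nu^{-|e|}$, then the intervals of the children in their order, and then a right margin of length $\nu^{-|e|}$. By (2), all these intervals lie in $[0,B]$, and their lengths tend to zero uniformly as $|e|\to\infty$.

For $x\in X$, decorate the itinerary of $\iota(x)$ by putting $d_t=2$ if $\iota(T^tx)\in W$ and $T^tx\in C$, and $d_t=0$ otherwise. Let $\psi(x)$ be the point common to the intervals of all prefixes of this decorated itinerary. Then $\psi:X\to[0,B]$ is continuous. The margins ensure that

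$$|\psi(x)-\psi(y)|\ge\nu^{-n}\quad\text{if the decorated prefixes of length $n$ differ.} \tag{3}$$

*Step 2: the action of $T$ on $\psi$.* We claim that

$$|\psi(Tx)-\psi(Ty)|\le\nu\,|\psi(x)-\psi(y)| \tag{4}$$

whenever the two itineraries begin with the same word $v=u_0\cdots u_{k-1}$.

For a decorated word $e$ extending $v$, obtain $e^-$ by deleting $u_0$ and, if it is present, $d_0$. The words $v$ and $v^-$ have the same continuations in $\mathcal L$. If $|e|=N$, deletion is therefore a bijection from the descendants of $e$ to those of $e^-$. It preserves or reverses their order according to $\sigma(u_0)$. So the affine map of slope $\sigma(u_0)\nu$ from $J(e)$ onto $J(e^-)$ sends $\psi(x)$ to $\psi(Tx)$ for every $x$ with prefix $e$.

The interval $J(v)$ is a finite union of margins of words of length less than $N$ and intervals of words of length $N$. Map each such margin of $J(e)$ onto the corresponding margin of $J(e^-)$, with slope $\sigma(u_0)\nu$. If $u_0\not\subseteq W$, use the affine maps just described on the intervals of words of length $N$.

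If $u_0\subseteq W$, those intervals come in adjacent triples, with $d_0=0,1,2$, and the three members of a triple have the same $e^-$. Use the affine maps just described on the two outer members. Map the middle member onto $J(e^-)$ with the opposite slope. No value of $\psi$ lies in a middle member.

In both cases the pieces agree at their endpoints. We obtain a continuous piecewise affine map $J(v)\to J(v^-)$, with slopes $\pm\nu$, which sends $\psi(x)$ to $\psi(Tx)$. This proves (4).

*Step 3: combining the two maps.* Let $\iota_N(x)$ be the least point of $K$ whose itinerary shares its first $N$ letters with that of $\iota(x)$. By (I1), $\|\iota_N-\iota\|\le b_N:=r\lambda^{1-N}$. Choose a small $\varepsilon>0$. Since $\nu<\lambda$, all large $N$ satisfy

$$2(\lambda+1)b_N\le\varepsilon(\lambda-\nu)\nu^{-N-1}. \tag{5}$$

Put $\iota'=\iota_N+\varepsilon\psi$. As $B$ does not depend on $N$, this map can be made as close to $\iota$ as we wish. By (I2), the differences $\iota_N(x)-\iota_N(y)$ and $\psi(x)-\psi(y)$ never have opposite signs. Hence

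$$|\iota'(x)-\iota'(y)|=|\iota_N(x)-\iota_N(y)|+\varepsilon|\psi(x)-\psi(y)|. \tag{6}$$

Suppose that the itineraries of $\iota(x)$ and $\iota(y)$ share their first $k$ letters. If they share $N+1$ letters, then $\iota_N(Tx)=\iota_N(Ty)$. If they do not, then (A2), (3) and (5) give

$$\begin{aligned}|\iota_N(Tx)-\iota_N(Ty)|&\le\lambda|\iota_N(x)-\iota_N(y)|+2(\lambda+1)b_N\\&\le\lambda|\iota_N(x)-\iota_N(y)|+\varepsilon(\lambda-\nu)|\psi(x)-\psi(y)|.\end{aligned}$$

In either case, (4) and (6) yield $|\iota'(Tx)-\iota'(Ty)|\le\lambda|\iota'(x)-\iota'(y)|$. For all remaining pairs, $|\iota(x)-\iota(y)|$ has a positive lower bound independent of $\varepsilon$ and $N$, so Lemma 4.2(a) applies. This proves (A1).

If $|\iota'(x)-\iota'(y)|<\varepsilon\nu^{-N-1}$, then the decorated prefixes of length $N+1$ agree. Step 2 then gives
$$\iota'(Tx)-\iota'(Ty)=\sigma(u_0)\nu\,(\iota'(x)-\iota'(y)).$$
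So (A2) holds, with slope $\nu$ and the same signs as before.

By (3) and (6), $\iota'(x)=\iota'(y)$ holds exactly when the decorated itineraries coincide. Over $W$, the digit $d_0$ records membership in $C$. Over an orbit missing $W$, all digits vanish. This gives the two properties in the statement.

It remains to check (A3). Let $\iota'(x)$ be a fixed point of $f'$. It lies over a fixed point $z$ of $f$, and the cell of $z$ is disjoint from $W$. If $\iota(y)\ne z$, then the decorated itineraries of $x$ and $y$ differ in a letter before they differ in any digit. By (I2), $\iota'(y)-\iota'(x)$ has the sign of $\iota(y)-z$. Since $\pi$ is continuous, $K'$ accumulates at $\iota'(x)$ from at most one side. ■

**4.5 Lemma** Every periodic point $\xi\in K$ of least period $j\ge2$ has arbitrarily small light neighbourhoods.

**Proof:** Otherwise there are clopen sets $W_n$ decreasing to $\{\xi\}$ and invariant measures $\mu_n$ with $h_{\mu_n}+\mu_n(W_n)\log3>\log\kappa$. Pass to a subsequence converging to some $\mu$. For each $i$ we have $\limsup_n\mu_n(W_n)\le\mu(W_i)$. Theorem 2.1(a) therefore gives
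$$h_\mu+\mu(\{\xi\})\log3\ge\log\kappa.$$

Let $t$ be the mass which $\mu$ gives to the orbit of $\xi$. Then $\mu(\{\xi\})=t/j$, and $h_\mu\le(1-t)h$ because entropy is affine. So the left side is at most $\max\{h,\log\sqrt3\}$, which is less than $\log\kappa$. ■

### 4.3 Fixed Points

At a fixed point, a zigzag would cost a factor $3$ at every step. Condition (A3) lets us place a tent with two branches on the unoccupied side instead. We must arrange that the new fixed points again have an unoccupied side.

**4.6 Lemma** Let $\iota$ be admissible and let $z_0$ be a fixed point of $f$. Arbitrarily close to $\iota$ there is an admissible $\iota'$ with the following properties. No fixed point lying over $z_0$ is ambiguous, and exactly one point lies over each other fixed point of $f$.

**Proof:** After a translation and possibly a reflection, $z_0=0$ and $K\cap(0,\rho)=\emptyset$ for some $\rho\in(0,r]$. We may assume that distinct fixed points are more than $2\rho$ apart. Since $\lambda>2$, we can choose $\delta\in(0,\frac12)$ and then an integer $D\ge1$ such that

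$$\delta+\frac{1+\delta}\lambda<1-\frac{1+2\delta}\lambda,\qquad(1+\delta)\lambda^{-D}\le\frac\delta2. \tag{7}$$

Let $\tau>0$ be small, with $\tau\le\rho/32$, $\lambda\delta\tau<\rho$ and $-\delta\tau\notin K$. Then $V=\iota^{-1}([-\delta\tau,0])$ is clopen in $X$.

*Step 1: types.* For $x\in V$, write $c_t=\mathbf 1_C(T^tx)$. We say that $x$ has

- *type 2* if $Tx\notin V$, or $c_0c_1=10$, or $c_0c_1c_2=011$;
- *type 0* if $T^tx\in V$ and $c_t=0$ for all $t\le D+1$;
- *type 1* otherwise.

The type is well defined and locally constant. It has the following properties.

(T1) If $x$ has type 1, then $Tx\in V$, and $Tx$ has type 1 or 2. Indeed, if $Tx$ had type 0, then $x$ would have type 0 or 2, according to $c_0$.

(T2) If $x$ has type 0, then $Tx,\dots,T^Dx$ have types 0 or 1, and $T^{D+1}x\in V$.

(T3) If the orbit of $x$ stays in $V$ and has constant type $i$, then $i\in\{0,1\}$ and $c_t=i$ for all $t$. Indeed, constant type 2 would make $(c_t)$ alternate and also contain $011$. If type 2 never occurs, then neither $10$ nor $011$ occurs, so $(c_t)$ is constant.

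*Step 2: the perturbation.* Consider the affine maps

$$\varphi_0(\xi)=\frac\xi\lambda,\qquad\varphi_1(\xi)=\delta\tau+\frac{\xi-\delta\tau}\lambda,\qquad\varphi_2(\xi)=\tau-\frac\xi\lambda.$$

For $x\in V$ of type $i$, put $\varphi_x=\varphi_i$. For $x\notin V$, use the old inverse branch
$$\varphi_x(\xi)=\iota(x)+\sigma(\iota(x))\,\frac{\xi-\iota(Tx)}\lambda.$$
By (A2), $x\mapsto\varphi_x$ is locally constant. The contraction mapping theorem gives a unique continuous $\iota'$ with

$$\iota'(x)=\varphi_x(\iota'(Tx))\qquad\text{for all }x\in X. \tag{8}$$

Since $|\varphi_x(\iota(Tx))-\iota(x)|\le2\tau$ for all $x$, we have $\|\iota'-\iota\|\le4\tau$.

Let $z$ be any fixed point of $f$. We claim that

$$|\iota'(x)-\iota(x)|\le\tfrac12|\iota(x)-z|\qquad\text{if }x\notin V\text{ and }|\iota(x)-z|<\rho. \tag{9}$$

If $\iota(x)=z$, the orbit of $x$ never meets $V$, and $\iota'(x)=z$. Otherwise let $n$ be least with $\lambda^n|\iota(x)-z|\ge\rho$. The encoded orbit moves away from $z$, and $x,\dots,T^{n-1}x$ lie outside $V$. So the left side of (9) is at most $4\tau\lambda^{-n}\le4\tau|\iota(x)-z|/\rho$, which proves the claim.

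*Step 3: the new points near $0$.* In this step we measure lengths in units of $\tau$.

By (9), points $x\notin V$ with $\iota(x)$ within $\rho$ of $0$ have $\iota'(x)\le-\delta/2$. Also by (9), if $x\in V$ and $Tx\notin V$, then $\iota'(Tx)\in[-2\lambda\delta,0]$. Put

$$H_0=\Bigl[0,\frac{3\delta}{2\lambda}\Bigr],\qquad H_1=\Bigl[\delta,\ \delta+\frac{1+\delta}\lambda\Bigr],\qquad H_2=\Bigl[1-\frac{1+2\delta}\lambda,\ 1+2\delta\Bigr].$$

By (7), these intervals are disjoint and lie in this order. We show that $\iota'(x)\in H_i$ when $x$ has type $i$.

The maps $\varphi_0$ and $\varphi_1$ send $[0,1+2\delta]$ into itself, and $\varphi_2$ sends $[-2\lambda\delta,1+2\delta]$ onto $H_2$. An orbit can leave $V$ only from a point of type 2. Iterating (8), either up to the exit or indefinitely, gives $\iota'(V)\subseteq[0,1+2\delta]$ and settles type 2.

The map $\varphi_1$ sends $[\delta,1+2\delta]$ onto $H_1$, so (T1) settles type 1. Finally, $\varphi_i(\xi)-\delta\le(\xi-\delta)/\lambda$ for $i=0,1$. For $x$ of type 0, (T2) and (7) therefore give $\iota'(Tx)\in[0,3\delta/2]$. Hence $\iota'(x)\in H_0$.

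Define $F$ to be $\varphi_0^{-1}$ on $(-\infty,0]\cup H_0$, to be $\varphi_1^{-1}$ on $H_1$ and $\varphi_2^{-1}$ on $H_2$, and to be affine on the two gaps between them. On the first gap its slope has modulus $\lambda/(2\lambda-3)\le\lambda$. On the second gap it is constant, with value $1+2\delta$. So $F$ is $\lambda$-Lipschitz, and $\iota'(Tx)=F(\iota'(x))$ whenever $\iota(x)$ is within $\rho$ of $0$.

*Step 4: admissibility.* For small $\tau$, Lemma 4.2(a) covers the pairs with $|\iota(x)-\iota(y)|\ge\rho/2$. Consider any other pair. If one of its points is in $V$, then $F$ applies to both. If neither is in $V$, then $\varphi_x=\varphi_y$. In both cases (1) holds with constant $\lambda$. This proves (A1).

The sets $(-\infty,-\delta/2]$, $H_0$, $H_1$, $H_2$ of Step 3 are at positive distances from one another. Hence $\varphi_x=\varphi_y$ whenever $\iota'(x)$ and $\iota'(y)$ are sufficiently close. This proves (A2), with slope $\lambda$.

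Suppose that $\iota'(x)$ is a fixed point lying over $0$. The orbit of $x$ stays in $V$ and has constant type, since $\iota'$ determines the type. By (T3), this type is $0$ or $1$ and equals $\mathbf 1_C(x)$. So the fixed point is unambiguous. It is the left endpoint of $H_0$ or $H_1$, its sign is $1$, and $K'$ does not accumulate at it from the left.

Over any other fixed point $z$, estimate (9) shows that the only point is $z$ itself, and that nearby points stay on the same side of $z$. Its sign is unchanged. Thus (A3) holds as well. ■

### 4.4 Passing to the Limit

**4.7 Proposition** Let $\iota$ be admissible and let $C\subseteq X$ be clopen. Arbitrarily close to $\iota$ there is an admissible $\iota'$ with $\iota'(C)\cap\iota'(X\setminus C)=\emptyset$.

**Proof:** We make finitely many perturbations. Choosing the $j$th to be smaller than $2^{-j}\varepsilon$ keeps their total below any given $\varepsilon$. Fix $m\ge2$ with $h+(\log3)/m\le\log\kappa$.

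First apply Lemma 4.6 repeatedly. Each application to an ambiguous fixed point lowers the number of such points, so eventually none is left. Later steps cannot create any, since fixed points lie over fixed points.

Next consider the finitely many periodic orbits of period less than $m$. Let $\theta$ be the largest proportion of ambiguous points on such an orbit. If $\theta>0$, choose an orbit $O$ attaining it and an ambiguous point $\xi\in O$. By Lemma 4.5, $\xi$ has a light neighbourhood containing no other point of period less than $m$. Apply Lemma 4.4 to this neighbourhood.

Every new orbit of period less than $m$ lies over an old one. Those over $O$ have proportion less than $\theta$. Over each of the other old orbits there is exactly one orbit, and its proportion has not increased. So the number of orbits with proportion $\theta$ falls, and no larger proportion appears. Only finitely many proportions are possible. After finitely many steps, no point of period less than $m$ is ambiguous.

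Every remaining ambiguous point now has a clopen neighbourhood $W$ with
$$f^j(W)\cap W=\emptyset\qquad(1\le j<m).$$
Such a set contains no fixed point, and $\mu(W)\le1/m$ for every invariant $\mu$. So it is light. Its preimage under the map $\pi$ of any later perturbation has the same disjointness property, and is light too. By compactness, finitely many such sets cover the ambiguous points. Apply Lemma 4.4 to their preimages in turn. ■

**Proof of Theorem 1.1:** The first inequality is Proposition 3.1. For the second, assume that $h$ is finite and fix $\kappa$ and $L$ as above.

Enumerate the clopen sets as $C_1,C_2,\dots$, allowing repetitions, and let $\iota_0$ be constant. By Proposition 4.7, choose admissible maps $\iota_j$ and numbers $\gamma_j\in(0,1]$, for $j\ge1$, such that
$$|\iota_j(x)-\iota_j(y)|\ge\gamma_j\qquad(x\in C_j,\ y\notin C_j)$$
and
$$\|\iota_{j+1}-\iota_j\|<2^{-j-2}\min\{\gamma_1,\dots,\gamma_j\}.$$

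These maps converge uniformly to a continuous $\iota$ with $\|\iota-\iota_j\|\le\gamma_j/4$. Thus $\iota$ separates each $C_j$ from its complement, and so it is injective. Every $\iota_j$ satisfies (1) with constant $L$, and this inequality passes to the limit. Hence $\Lambda(T)\le L$ for every $L>\max\{2,e^h\}$. ■

In particular, the program of Proposition 3.3 has $\Lambda(T_P)=2>e^{h(T_P)}$. So no smaller number can replace $2$ in Theorem 1.1.

## 5 Approximation by Connectionist Networks

> *We show that the encodings can be computed when the operator can, and we derive error bounds for recurrent networks.*

Call an operator on $I_P$ *computable* if the preimage of each clopen set can be computed from that set. This holds for $T_P$ whenever $P$ is finite and every body variable occurs in the head of its clause. An encoding is *computable* if $\iota(I)$ can be computed to any prescribed accuracy by querying finitely many values of $I$.

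**5.1 Theorem** Let $T$ be a computable operator on $I_P$, and let $L>\max\{2,e^{h(T)}\}$. Then $T$ has a computable $L$-encoding.

**Proof:** We may take $\kappa$ and $L$ rational. A *description* consists of a finite clopen partition $\{X_a\}$ of $I_P$, a number $\lambda\in(\kappa,L)$, signs $\sigma_a$ and reals $v_a$. It defines a unique continuous map $\iota$ by
$$\iota(x)=v_a+\sigma_a\,\iota(Tx)/\lambda\qquad(x\in X_a).$$
Call the description *valid* if the following hold.

1. The sets $\iota(X_a)$ are pairwise disjoint.
2. Inequality (1) is strict for points in different parts.
3. For each $a$ there is an $n\ge1$ with one of two properties. Either no itinerary begins with $a^n$, or $\sigma_a=1$ and $\iota-v_a\lambda/(\lambda-1)$ has constant non-zero sign on the set of points whose itinerary begins with $a^n$ but not with $a^{n+1}$.

A valid description defines an admissible map. Conditions 1 and 2 give (A1) and (A2) by compactness. Condition 3 gives (A3), because deleting an initial $a$ from the itinerary multiplies the displacement from $v_a\lambda/(\lambda-1)$ by $\lambda$. Conversely, every admissible map has a valid description, obtained from the preimages of its cells.

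Conditions 1–3 involve only emptiness of clopen sets and strict inequalities on compact sets. They therefore survive small changes of $\lambda$ and the $v_a$. So every admissible map is a uniform limit of maps with valid rational descriptions.

For rational descriptions, these conditions are semi-decidable. So are the separation and closeness requirements in the proof of Theorem 1.1, taken with strict inequalities and rational $\gamma_j$. We can thus find each $\iota_j$ and $\gamma_j$ by exhaustive search, and Proposition 4.7 guarantees that the search succeeds. The sequence converges at a known rate, so its limit is computable. ■

We can now supply the hypothesis needed for the estimate of [HHS04, Theorem 4.19]. We use 3-layer networks with one linear input unit, one linear output unit, and the squashing function $\phi(\xi)=\min\{1,\max\{0,\xi\}\}$.

**5.2 Corollary** Let $T$ be a continuous operator on $I_P$, and let $L>\max\{2,e^{h(T)}\}$. There is an encoding $\iota:I_P\to[0,1]$ with the following property. For every $M\ge1$, some 3-layer network with $M$ hidden units has an input-output function $g$ such that
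$$|g^n(\iota(I))-\iota(T^n(I))|\le\frac LM\cdot\frac{L^n-1}{L-1}\qquad\text{for all }I\text{ and }n.$$

**Proof:** Rescale an $L$-encoding into $[0,1]$, and extend the encoded operator to an $L$-Lipschitz map $F:[0,1]\to[0,1]$. Put
$$g(\xi)=F(0)+\sum_{j=0}^{M-1}\Bigl(F\bigl(\tfrac{j+1}M\bigr)-F\bigl(\tfrac jM\bigr)\Bigr)\phi(M\xi-j),$$
where $F(0)$ is the bias of the output unit. This is the piecewise linear interpolant of $F$. It maps $[0,1]$ into itself and differs from $F$ by at most $L/M$. The errors therefore satisfy $e_0=0$ and $e_{n+1}\le L/M+Le_n$. ■

Bounds on $\Lambda$ can often be read from the program. For a finite set $S$ of ground atoms, let $S_n$ consist of the atoms reachable from $S$ in at most $n$ steps, each step passing from the head of a ground clause to one of its body atoms.

**5.3 Corollary** Suppose that there is a constant $c$ such that, for every finite $S$, the sets $S_n$ are finite and $\limsup_n|S_n|/n\le c$. Then every local operator $T$ for $P$ satisfies $\Lambda(T)\le\max\{2,|\mathcal T|^c\}$.

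**Proof:** The values of $I,T(I),\dots,T^n(I)$ on $S$ are determined by the values of $I$ on $S_n$. Hence $T$ is continuous and $h(T)\le c\log|\mathcal T|$. ■

Since an $L$-Lipschitz interval map with $L\ge1$ has entropy at most $\log L$, we also obtain an embedding theorem for interval maps. Unlike Krieger's theorem for shifts, it needs no hypothesis on periodic points or expansiveness.

**5.4 Corollary** Let $(X,T)$ be as in Theorem 1.1, with finite entropy, and let $\varepsilon>0$. Then $T$ is conjugate to the restriction of a Lipschitz interval map to a closed invariant set, where the interval map has entropy less than $\max\{\log2,h(T)\}+\varepsilon$.

## 6 Conclusions and Further Work

For continuous semantic operators, entropy decides whether a Lipschitz encoding exists. If one exists in any finite dimension, then one exists on the line. From entropy $\log2$ upwards, entropy also gives the exact infimum of the Lipschitz constants on the line.

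Three questions remain. First, when $h(T)<\log2$ and the conditions of Proposition 3.4 fail, we have shown only that $e^{h(T)}\le\Lambda(T)\le2$. Proposition 3.3 indicates that an exact formula in this range must take account of the orbits connecting periodic points. Second, Proposition 3.1 gives the lower bound $e^{h(T)/d}$ for encodings in $\mathbb R^d$ when the entropy is positive, and we do not know whether it is sharp for $d\ge2$. Third, Theorem 5.1 gives no bound on running time. It would be useful to identify classes of programs whose nearly optimal encodings can be computed efficiently.
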